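# Coherent Multipath Lets $M$ Sensors Generically Identify About $M^2/3$ Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coherent sources are usually regarded as an obstacle to direction of arrival (DOA) estimation. A uniform linear array (ULA) of $M$ sensors identifies $M-1$ uncorrelated sources but only about $2M/3$ mutually coherent ones, and coarray methods reach order $M^2$ by assuming that no sources are correlated. This paper studies multipath scenes, in which $G$ uncorrelated emitters each reach the array along $d\ge3$ coherent paths. For every analytic, unambiguous array of $M\ge41$ linearly independent sensors, we prove that the noiseless covariance determines almost every such scene, among all scenes with no more parameters, once $d$ is at least six below the limit set by parameter counting. A second theorem covers small and unequal path numbers. Together they show that the number of generically identifiable paths is asymptotic to $dM^2/(3d-1)$ for $3\le d\le M/3$, and equals $d(2M-3d)+O(M)$ for $M/3\le d\le2M/3$. This holds even for a ULA with Gaussian emitters. For a ULA and fixed $d$, a matrix pencil method generically recovers order $M^2$ paths from the exact covariance.

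## I. Introduction

DOA estimation is the problem of locating narrowband sources from the outputs of a sensor array. In radar, sonar and wireless channels, one emitter typically arrives along several paths, which act as completely correlated, or coherent, sources. In this paper the snapshots of an $M$-sensor array are

$$\boldsymbol y(t)=\sum_{g=1}^G \boldsymbol b_g s_g(t)+\boldsymbol n(t),\qquad \boldsymbol b_g=\sum_{k=1}^{d_g}c_{gk}\,\boldsymbol a(f_{gk}).\tag{1}$$

Here $\boldsymbol a(f)\in\mathbb C^M$ is the steering vector of frequency (direction) $f$, and $c_{gk}$ is a complex gain. The emitters $s_g$ have unit power and are uncorrelated with each other and with the noise. The noise covariance is known, so the second-order statistics amount to

$$\boldsymbol R=\sum_{g=1}^G\boldsymbol b_g\boldsymbol b_g^H.\tag{2}$$

For circular Gaussian data, $\boldsymbol R$ determines the distribution of a snapshot. We ask how large the number of sources $K=\sum_g d_g$ can be if $\boldsymbol R$ is to determine them.

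The extreme cases are classical. For $G=1$, the generic limit is about $2M/3$ [2], and forward-backward smoothing reaches it on a ULA [3]. If all $d_g=1$, the limit is set by the difference coarray. It is of order $M$ for a ULA and of order $M^2$ for a suitable sparse linear array (SLA) [4], [5]. Reconciling this gain with source correlation remains an active subject [6], [7].

Less is known between these extremes. Spatial differencing separates coherent from uncorrelated sources and handles $O(M)$ of them [8]. Cumulant methods handle order $M^2$ paths but need non-Gaussian emitters [9]. Covariance sketching [10] recovers a $K\times K$ matrix with $d$ nonzeros per row when $M$ is of order $\sqrt{Kd}\log K$. It uses a known, random, discrete dictionary, and it pays for each of the $Kd$ nonzero entries.

Our starting point is the reweighted atomic-norm method of Yang and Xie [1]. They showed that its frequency estimates depend on the data only through the sample covariance. They interpreted its solution as a covariance with the source correlations removed, and tested it on an SLA with a coherent pair among uncorrelated sources. This raises the question of how far such decorrelation is possible in principle. The atomic $\ell_0$ norm that their metric approximates never selects more than $M$ frequencies, since $M$ generic steering vectors span $\mathbb C^M$.

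In this paper, we count the real parameters of (2) instead of its atoms. We show that this count asymptotically gives the true generic limit when each emitter has $d\ge3$ paths. No factor of $d$ or logarithm is lost, and the limit does not depend on the array geometry. In particular, multipath raises the number of sources that a ULA can identify from order $M$ to order $M^2$.

The proofs borrow two ideas from the study of secant varieties. The first is Ådlandsvik's stationarity argument [11], which Blomenhofer and Casarotti [12] applied to irreducible group representations. The second is the second-order test for uniqueness [13], [14]. Our setting needs more, because a general array has no symmetry and the representation attached to a ULA is reducible.

We write $(\cdot)^H$ for conjugate transpose, $x_+=\max(x,0)$, and $\mathrm d$, $\mathrm d^2$ for first and second differentials. "Almost every" refers to Lebesgue measure. For complex parameters, "generic" means outside a proper algebraic subset.

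Section II defines identifiability and Section III states the main results. Section IV reduces them to a rank condition. Section V gives an efficient method for ULAs, and Section VI concludes.

## II. Preliminary Model and the Counting Bound

The frequency ranges over a set $I$, which is either the unit circle or a compact interval. We call an array *admissible* if the following hold.

1. The map $\boldsymbol a$ is real-analytic on $I$, and its $M$ entries are linearly independent functions over $\mathbb C$.
2. The vectors $\boldsymbol a(f)$ and $\boldsymbol a(f')$ are linearly independent whenever $f\ne f'$.

Every ULA or SLA $\boldsymbol a(f)=(e^{i2\pi jf})_{j\in\Omega}$ is admissible, provided the differences of $\Omega\subset\mathbb Z$ have greatest common divisor one.

A *scene* $\theta=(f_{gk},c_{gk})$ has nonzero gains and distinct frequencies within each emitter. Two scenes are *equivalent* if they differ by relabeling and by one phase factor per emitter. Up to equivalence, a scene has

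$$p=\sum_{g=1}^G(3d_g-1)=3K-G$$

real parameters. The phase factors show that $\operatorname{rank}\mathrm d\boldsymbol R\le p$.

**Definition 1.** A scene is *identifiable* if every scene with the same $\boldsymbol R$ and at most as many parameters is equivalent to it.

An identifiable scene is thus the unique minimizer of the sparse metric $3K-G$ subject to (2). Its competitors may have any number of emitters and any path numbers, and they need not be generic.

The Hermitian $M\times M$ matrices of rank at most $G$ form a set of real dimension

$$D(M,G)=M^2-(M-G)_+^2 .$$

**Proposition 1.** If $p>D(M,G)$, then almost no scene with path numbers $d_1,\dots,d_G$ is identifiable.

*Proof:* By analyticity, $\mathrm d\boldsymbol R$ has locally constant rank near almost every scene. This rank is at most $D(M,G)<p$. The fiber of $\boldsymbol R$ through such a scene therefore has dimension greater than $3K-p=G$, whereas its equivalence class has dimension $G$. ∎

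## III. Identifiability up to the Counting Bound

The first theorem concerns few paths per emitter and allows their numbers to differ.

**Theorem 1.** Let $3\le d_g\le d$ for all $g$, and put $M_d=M-2-2d(d-1)$. Suppose that $M_d>0$ and

$$p\le M_d^2-5d^3 .$$

Then, for every admissible array, almost every scene with these path numbers is identifiable and satisfies $\operatorname{rank}\mathrm d\boldsymbol R=p$.

For fixed $d$, this condition differs from $p\le M^2$ by $O(M)$. The second theorem allows the path number to be proportional to $M$.

**Theorem 2.** Let $M\ge41$ and $d_g=d\ge3$ for all $g$. Suppose that

$$G(3d+17)\le D(M,G).$$

Then the conclusion of Theorem 1 holds.

*Proof of Theorems 1 and 2:* See Section IV. ∎

Since $3d+17=3(d+6)-1$, Theorem 2 is within six paths per emitter of Proposition 1.

Let $K^*(d)$ be the largest value of $Gd$ for which almost every scene of $G$ emitters with $d$ paths each is identifiable, and let it be zero if there is none.

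**Corollary 1.** As $M\to\infty$, uniformly over $d$ and over admissible arrays,

$$K^*(d)=\begin{cases}\dfrac{d}{3d-1}\,M^2\left(1+O(M^{-1/3})\right),&3\le d\le M/3,\\[2mm] d(2M-3d)+O(M),&M/3\le d\le 2M/3.\end{cases}$$

*Proof:* Proposition 1 gives the upper bounds. For the lower bounds, use Theorem 1 if $d\le M^{1/3}$. Otherwise use Theorem 2, taking $G=\lfloor M^2/(3d+17)\rfloor$ if $3d+17\le M$, and $G=(2M-3d-17)_+$ if not. ∎

For example, every admissible array of 64 sensors generically identifies 295 emitters with 3 paths each (885 sources). It also generically identifies 66 emitters with 15 paths each (990 sources).

**Corollary 2.** Let $\theta$ be identifiable with $\operatorname{rank}\mathrm d\boldsymbol R=p$. Let $\widehat{\boldsymbol R}$ be the sample covariance of $L$ i.i.d. snapshots with finite fourth moments, minus the noise covariance. Let $\widehat\theta$ minimize $\|\boldsymbol R(\theta')-\widehat{\boldsymbol R}\|_{\mathrm F}$ over parameters $\theta'$ with the true path numbers and with gains bounded by a constant exceeding the true gains in modulus. Then the distance from $\widehat\theta$ to the equivalence class of $\theta$ is $O_P(L^{-1/2})$.

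*Proof:* The search set is compact. Merging repeated frequencies and deleting zero gains lowers the parameter count, so every point of the search set with covariance $\boldsymbol R(\theta)$ is equivalent to $\theta$. Along the equivalence class, the kernel of $\mathrm d\boldsymbol R$ is exactly the tangent space of the class. Hence the distance of $\theta'$ to the class is at most $C_\theta\|\boldsymbol R(\theta')-\boldsymbol R(\theta)\|_{\mathrm F}$ for some constant $C_\theta$. Finally,

$$\|\boldsymbol R(\widehat\theta)-\boldsymbol R(\theta)\|_{\mathrm F}\le2\|\widehat{\boldsymbol R}-\boldsymbol R(\theta)\|_{\mathrm F}=O_P(L^{-1/2}).\qquad∎$$

**Remark 1.** The bound $K<M$ of [2] is not contradicted. It concerns unknown source waveforms, whereas (2) uses the fact that distinct emitters are uncorrelated.

**Remark 2.** The condition $d\ge3$ is needed for a result on all arrays. On a ULA with $d=2$, replacing $(c_{g1},c_{g2})$ by $(sc_{g1},c_{g2}/s)$ with $s>0$ changes $\boldsymbol R$ by a Toeplitz matrix. For $d=1$, so does changing a power. Hermitian Toeplitz matrices have dimension $2M-1$, so in both cases $\operatorname{rank}\mathrm d\boldsymbol R<p$ once $G\ge2M$.

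Genericity is needed as well, since two emitters with the same frequencies can be mixed by a unitary matrix.

## IV. Reduction to a Rank Condition

### A. The Polynomial Array Is the Worst Case

The *polynomial array* of size $m$ has steering vector $(1,t,\dots,t^{m-1})^T$, $t\in\mathbb R$. We call the list $(d_1,\dots,d_G)$ *$m$-regular* if $\mathrm d\boldsymbol R$ has rank $p$ at some point for this array. Every sublist of an $m$-regular list is $m$-regular.

The next lemma uses the familiar expansion for closely spaced sources (see, e.g., [15]).

**Lemma 1.** Let the list be $m$-regular, and let $\boldsymbol\gamma:I\to\mathbb C^m$ be real-analytic with linearly independent entries. With $\boldsymbol\gamma$ as the steering vector, $\mathrm d\boldsymbol R$ has rank $p$ almost everywhere.

*Proof:* The Wronskian of $\boldsymbol\gamma$ is nonzero at some interior point $f_0$. After multiplication by an invertible matrix, the entries of $\boldsymbol\gamma(f_0+h)$ are $h^j+O(h^m)$, $0\le j<m$. Put $h=\epsilon t$ and divide entry $j$ by $\epsilon^j$. These operations preserve the rank of $\mathrm d\boldsymbol R$.

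As $\epsilon\to0$, the resulting curve and its derivative converge to those of the polynomial array. So some minor of $\mathrm d\boldsymbol R$ of order $p$ is not identically zero. Being analytic, it is nonzero almost everywhere. ∎

### B. Two Spare Sensors Give Global Uniqueness

**Proposition 2.** If all $d_g\ge3$ and the list is $(M-2)$-regular, then the conclusion of Theorem 1 holds.

*Proof:* See Appendix A. ∎

### C. The Rank for the Polynomial Array

**Proposition 3.** A list is $m$-regular in each of the following cases.

1. $3\le d_g\le d$ for all $g$, $m>2q$ and $p+5d^3\le(m-2q)^2$, where $q=d(d-1)$.
2. $d_g=d\ge3$ for all $g$, $m\ge39$ and $G(3d+12)<D(m,G)$.

*Proof:* See Appendices B–D. ∎

Theorem 1 follows from Propositions 2 and 3 with $m=M-2$. So does Theorem 2, because $D(M,G)-D(M-2,G)\le4G$.

## V. A Computationally Efficient Method for ULAs

The theorems above do not supply a fast algorithm. On a ULA, a constant fraction of $K^*(d)$ is reached for fixed $d$ by combining covariance differencing, in the spirit of [8], with a two-dimensional matrix pencil [16].

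Index the sensors from $0$ and write $z_{gk}=e^{i2\pi f_{gk}}$. For $0\le\alpha,\beta\le M-2$,

$$h(\alpha,\beta):=R_{\alpha+1,\beta+1}-R_{\alpha,\beta}=\sum_g\sum_{k\ne l}c_{gk}\bar c_{gl}\left(\frac{z_{gk}}{z_{gl}}-1\right)z_{gk}^{\alpha}z_{gl}^{-\beta}.\tag{3}$$

Let $u=\lfloor(M-1)/2\rfloor$. The method has three steps.

1. Form matrices $\boldsymbol H_0,\boldsymbol H_1,\boldsymbol H_2$ with entries $h(x+y)$, $h(x+y+(1,0))$ and $h(x+y+(0,1))$, where $x,y\in\{0,\dots,u-1\}^2$.
2. On the range of $\boldsymbol H_0$, compute the joint eigenvalues of the maps $\boldsymbol H_0\boldsymbol v\mapsto\boldsymbol H_1\boldsymbol v$ and $\boldsymbol H_0\boldsymbol v\mapsto\boldsymbol H_2\boldsymbol v$. These are the pairs $(z_{gk},z_{gl}^{-1})$, which also reveal the grouping into emitters.
3. Solve (3) for the products $P_{kl}=c_{gk}\bar c_{gl}$. Recover the gains from these products and from $|c_{gk}|^2=P_{kl}P_{jk}/P_{jl}$, with $j,k,l$ distinct.

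**Proposition 4.** Let $d_g=d\ge3$ and $q=d(d-1)$. If $u>q$ and $q(G+q)\le(u-q)^2$, then the method recovers almost every scene, up to equivalence, from the exact $\boldsymbol R$ in exact arithmetic.

*Proof:* See Appendix E. ∎

For fixed $d$, this gives $K\sim M^2/(4(d-1))$. With 64 sensors and $d=3$, it gives 294 sources. Adding an unknown Toeplitz matrix to $\boldsymbol R$ leaves (3) unchanged, so the method also tolerates arbitrary spatially stationary noise.

## VI. Conclusion

We determined asymptotically how many sources the covariance of an admissible array generically identifies when uncorrelated emitters each have $d\ge3$ coherent paths. The answer is the parameter count, whatever the geometry.

Three questions remain open. The exact finite threshold within the stated gaps is not determined. We have no bound on the constant $C_\theta$ in Corollary 2, which may be large. We also know no polynomial-time method that reaches the counting bound.

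## Appendix

### A. Proof of Proposition 2

We use the following form of the second-order test of [13], [14] twice, first for emitters and then for paths.

**Lemma 2.** Let $x_i(\theta_i)$ be finitely many smooth, nonvanishing maps into a real vector space. Suppose the following hold on an open set of $\theta=(\theta_i)$.

- Each $T_i=\operatorname{im}\mathrm dx_i$ has constant dimension $n_i$ and contains $x_i$.
- The sum $\Sigma=\sum_iT_i$ is direct.
- (H) If $\mathrm d^2x_i(v,w)\in\Sigma$ for all $w$, then $\mathrm dx_i(v)\in\mathbb Rx_i$.

Let $y(\theta)$ be $C^1$, with $y\in\Sigma$ and $\operatorname{im}\mathrm dy\subset\Sigma$ throughout. Then $y=\sum_i\lambda_ix_i$ with real $\lambda_i(\theta)$, and

$$\sum_{i:\lambda_i\ne0}(n_i-1)\le\operatorname{rank}\mathrm dy .\tag{4}$$

*Proof:* Locally write $y=\sum_i\mathrm dx_i(v_i(\theta))$ with $v_i$ of class $C^1$. Differentiating in a direction $w$ of the $i$th block gives $\mathrm d^2x_i(v_i,w)\in\Sigma$. By (H), $y=\sum_i\lambda_ix_i$.

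Now differentiate this identity. Modulo the span of all the $x_i$, the image of $\mathrm dy$ contains $T_i$ whenever $\lambda_i\neq0$. In that quotient the $T_i$ are independent and have dimensions $n_i-1$, which gives (4). ∎

The proof of the proposition has four steps. Define

$$\boldsymbol X_g=\boldsymbol b_g\boldsymbol b_g^H,\qquad \boldsymbol\psi_{gk}=c_{gk}\boldsymbol a(f_{gk}),\qquad \tau_{gk}=\mathbb C\,\boldsymbol a(f_{gk})+\mathbb R\,c_{gk}\boldsymbol a'(f_{gk}).$$

The images of $\mathrm d\boldsymbol\psi_{gk}$, $\mathrm d\boldsymbol b_g$, $\mathrm d\boldsymbol X_g$ and $\mathrm d\boldsymbol R$ are respectively $\tau_{gk}$ and

$$\Lambda_g=\sum_k\tau_{gk},\qquad T_g=\{\boldsymbol u\boldsymbol b_g^H+\boldsymbol b_g\boldsymbol u^H:\boldsymbol u\in\Lambda_g\},\qquad\Sigma=\sum_gT_g .$$

*Step 1: Generic properties.* The following hold on an open set of full measure.

- **(a)** $\dim\Sigma=p$. Consequently, the sums defining $\Sigma$ and $\Lambda_g$ are direct, $\dim T_g=3d_g-1$ and $\dim\tau_{gk}=3$.
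- **(b)** Any $\min(G,M)$ of the $\boldsymbol b_g$ are linearly independent.
- **(c)** The space $W_g=\operatorname{span}_{\mathbb C}\{\boldsymbol b_g,\boldsymbol a(f_{g1})\}$ has dimension two. If the columns of $\boldsymbol Q_g$ form a basis of $W_g^\perp$, then every $\boldsymbol X\in\Sigma$ with $\boldsymbol Q_g^H\boldsymbol X\boldsymbol Q_g=\boldsymbol 0$ lies in $T_g$.
- **(d)** The space $W_{gk}=\operatorname{span}_{\mathbb C}\{\boldsymbol a(f_{gk}),\boldsymbol a'(f_{gk})\}$ has dimension two, and $\Lambda_g\cap W_{gk}=\tau_{gk}$.

For (a), discard two sensors and apply Lemma 1. Property (b) and the two dimension claims follow from the independence of the entries of $\boldsymbol a$.

For (c), fix emitter $g$ and apply Lemma 1 to the other emitters, with steering vector $\boldsymbol Q_g^H\boldsymbol a$. The map $\boldsymbol X\mapsto\boldsymbol Q_g^H\boldsymbol X\boldsymbol Q_g$ is then almost always injective on $\sum_{h\ne g}T_h$, and it annihilates $T_g$.

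For (d), fix $f_{gk}$ and project $\boldsymbol a$ onto $W_{gk}^\perp$. By Lemma 1 for a single emitter, almost any $d_g$ paths of the projected array have independent three-dimensional tangent spaces. The same then holds for the $d_g-1$ paths other than $k$.

Fubini's theorem gives full measure in both cases, and the rank conditions used are open.

*Step 2: Condition (H).* First take $x_g=\boldsymbol X_g$. Suppose that $\mathrm d^2\boldsymbol X_g(v,w)\in\Sigma$ for all $w$. Put $\boldsymbol u=\mathrm d\boldsymbol b_g(v)$ and $\boldsymbol a_1=\boldsymbol a(f_{g1})$. If $w$ changes only $c_{g1}$, at rate $\zeta\in\mathbb C$, then

$$\mathrm d^2\boldsymbol X_g(v,w)=\zeta\boldsymbol a_1\boldsymbol u^H+\bar\zeta\boldsymbol u\boldsymbol a_1^H+\boldsymbol\xi\boldsymbol b_g^H+\boldsymbol b_g\boldsymbol\xi^H$$

for some $\boldsymbol\xi$. By (c), this matrix lies in $T_g$. Let $\boldsymbol\Pi$ be the orthogonal projection onto $\boldsymbol b_g^\perp$. Multiplying by $\boldsymbol\Pi$ on both sides gives

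$$\zeta\,\boldsymbol\Pi\boldsymbol a_1(\boldsymbol\Pi\boldsymbol u)^H+\bar\zeta\,\boldsymbol\Pi\boldsymbol u(\boldsymbol\Pi\boldsymbol a_1)^H=\boldsymbol 0\quad\text{for all }\zeta.$$

Since $\boldsymbol\Pi\boldsymbol a_1\ne\boldsymbol 0$, we get $\boldsymbol u\in\mathbb C\boldsymbol b_g$, and hence $\mathrm d\boldsymbol X_g(v)\in\mathbb R\boldsymbol X_g$.

Next take $x_k=\boldsymbol\psi_{gk}$, with $\Lambda_g$ in the role of $\Sigma$. For variations $v=(\zeta,s)$ and $w=(\zeta_1,s_1)$ of $(c,f)$,

$$\mathrm d^2\boldsymbol\psi(v,w)=(\zeta s_1+\zeta_1s)\boldsymbol a'+css_1\boldsymbol a''.$$

Suppose this lies in $\Lambda_g$ for all $w$. Taking $s_1=0$ and using (d) gives $\zeta_1s\boldsymbol a'\in\tau_{gk}$ for all complex $\zeta_1$, so $s=0$. Taking $s_1=1$ then gives $\zeta\in\mathbb Rc$. Thus (H) holds for paths as well.

*Step 3: Matching emitters.* Suppose that the non-identifiable scenes have positive measure. Only finitely many lists of path numbers are possible for a competitor, and all the sets involved are globally subanalytic.

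We use three standard facts about such sets [17]. A set of positive measure has interior, choice functions can be taken globally subanalytic, and such functions are $C^1$ on a dense open set. We obtain an open set on which (a)–(d) hold and on which an inequivalent competitor $\theta^*$ is a $C^1$ function of $\theta$. Stars denote the quantities attached to $\theta^*$.

Differentiating $\boldsymbol R(\theta^*)=\boldsymbol R(\theta)$ gives $\Sigma\subset\Sigma^*$. Since $\dim\Sigma^*\le p^*\le p$, we have $\Sigma^*=\Sigma$ and $\dim T_j^*=3d_j^*-1$ for each emitter $j$ of $\theta^*$. In particular, $\boldsymbol b_j^*\neq\boldsymbol 0$.

Apply Lemma 2 to $y=\boldsymbol X_j^*$. Rank-one Hermitian matrices form a manifold of dimension $2M-1$, and $\dim T_g\ge8$. By (4), $\boldsymbol X_j^*$ is a combination of at most $(2M-1)/7<M$ of the $\boldsymbol X_g$. By (b), the rank of such a combination equals its number of nonzero terms. After shrinking the open set, we therefore have

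$$\boldsymbol b_j^*=\kappa_j\boldsymbol b_{g(j)}$$

for a fixed index $g(j)$ and a nonvanishing $C^1$ function $\kappa_j$.

*Step 4: Matching paths.* Fix $j$ and put $g=g(j)$. Divide the gains of emitter $j$ by $\kappa_j$. This leaves $T_j^*$ unchanged and makes $\boldsymbol b_j^*=\boldsymbol b_g$. By (c), $T_j^*\subset T_g$. The kernel of $\boldsymbol u\mapsto\boldsymbol u\boldsymbol b_g^H+\boldsymbol b_g\boldsymbol u^H$ is $i\mathbb R\boldsymbol b_g\subset\Lambda_g$, so $\Lambda_j^*\subset\Lambda_g$.

Freeze the other emitters of $\theta$, and apply Lemma 2 to each rescaled path $y=\boldsymbol\psi^*_{jl}$. Since $\operatorname{rank}\mathrm dy\le3$, (4) shows that $y$ is a real multiple of a single $\boldsymbol\psi_{gk}$. Admissibility gives $f^*_{jl}=f_{gk}$. The $\boldsymbol\psi_{gk}$ are independent over $\mathbb R$, and both families of paths sum to $\boldsymbol b_g$. Hence the two families coincide, and $d_j^*=d_g$.

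Finally, the $\boldsymbol X_g$ are independent and $\sum_j|\kappa_j|^2\boldsymbol X_{g(j)}=\sum_g\boldsymbol X_g$. So $j\mapsto g(j)$ is onto. Since $p^*\le p$, it is bijective, and then $|\kappa_j|=1$. Thus $\theta^*$ is equivalent to $\theta$, a contradiction. ∎

### B. A Lemma on Sums of Generic Subspaces

Fix a subspace $\mathcal B$ of a finite-dimensional complex space. For each of finitely many types $i$, let $T_i(\xi)$ be the column space of a matrix depending polynomially on a complex vector $\xi$, with $\dim T_i(\xi)\le n_i$.

For a vector $\nu$ of nonnegative integers, let $\Sigma_\nu(\eta)$ be the sum of $\mathcal B$ and $\nu_i$ members of each type $i$, where $\eta$ collects their parameters. Let $r(\nu)$ be its dimension for generic $\eta$. With $e_i$ the $i$th unit vector, put

$$\delta_i(\nu)=r(\nu+e_i)-r(\nu).$$

This is the dimension of a generic $T_i(\xi)$ modulo $\Sigma_\nu(\eta)$, so it is nonincreasing in $\nu$. In particular, if $r(\nu)<\dim\mathcal B+\sum_i\nu_in_i$, then $\delta_i(\nu)<n_i$ for some $i$.

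Call $\nu$ *stationary* if $\delta_i(\nu+e_j)=\delta_i(\nu)$ for all $i,j$. The replacement argument below is that of [11], [12].

**Lemma 3.** Let $\nu$ be stationary. Let $\mathcal V$ be the subspace of vectors that lie in $\Sigma_\nu(\eta)$ for generic $\eta$. Then a generic $T_i(\xi)$ has dimension $\delta_i=\delta_i(\nu)$ modulo $\mathcal V$, and

$$\dim\mathcal V\le\dim\mathcal B+\sum_i\nu_i(n_i-\delta_i).\tag{5}$$

*Proof:* By stationarity, adding one generic member to $\Sigma_\nu(\eta)$ does not enlarge its intersection with $T_i(\xi)$. Replacing a member by a new generic one of the same type therefore leaves this intersection unchanged. Replacing all members in turn gives

$$T_i(\xi)\cap\Sigma_\nu(\eta)=T_i(\xi)\cap\Sigma_\nu(\eta')$$

for generic $(\xi,\eta,\eta')$. The intersection thus equals $T_i(\xi)\cap\mathcal V$, which proves the first claim.

Now build $\Sigma_\nu(\eta)$ by starting from $\mathcal V$ and adding the members one at a time. At each stage, the current space lies in a generic $\Sigma_\nu$ that does not involve the next member, obtained by completing the earlier members with fresh ones. A member of type $i$ therefore adds at least $\delta_i$ dimensions. Hence

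$$\dim\mathcal V+\sum_i\nu_i\delta_i\le r(\nu)\le\dim\mathcal B+\sum_i\nu_in_i.\qquad∎$$

### C. Proof of Proposition 3, Part 1

Let $\mathcal P$ be the space of complex polynomials $\Phi(z,w)$ of degree less than $m$ in each variable. Identify an $m\times m$ matrix with the functional on $\mathcal P$ whose values on the monomials are its entries. An emitter of the polynomial array is then the functional

$$\Phi\mapsto\sum_{k,l}c_k\tilde c_l\,\Phi(t_k,t_l),\tag{6}$$

with $t$ real and $\tilde c=\bar c$.

We treat $\xi=(t,c,\tilde c)$ as independent complex variables. This does not change the maximal rank of $\mathrm d\boldsymbol R$: the real and complex ranks agree at the original points, and those points are Zariski dense.

For $3\le i\le d$, let $T_i(\xi)$ be the image of the differential of (6) for an emitter with $i$ paths. Its dimension is at most $n_i=3i-1$. Take $\mathcal B=0$.

*Step 1: A stationary list.* Suppose the list is not $m$-regular. Let $\nu_i$ count its emitters with $i$ paths, so that some $\delta_i(\nu)<n_i$.

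While $\nu$ is not stationary, add an emitter that lowers some $\delta_i$. This happens at most $\sum_in_i\le d(3d+1)/2$ times, and each addition contributes at most $3d-1$ parameters. We reach a stationary $\nu$ with some $\delta_i<n_i$ and

$$p':=\sum_i\nu_in_i<p+5d^3\le(m-2q)^2.\tag{7}$$

Let $\mathcal V$ be given by Lemma 3, and let $\mathcal L\subset\mathcal P$ be its annihilator.

*Step 2: Symmetry.* The group $SL_2(\mathbb C)$ acts on polynomials of degree less than $m$ by Möbius substitution, with the denominator cleared. It acts on $\mathcal P$ through both variables at once.

The dual action sends evaluation at a point to a multiple of evaluation at its Möbius image. It therefore acts on (6) by a birational change of $\xi$, and it permutes the generic spaces $T_i(\xi)$. Hence $\mathcal V$ and $\mathcal L$ are invariant.

By the Clebsch–Gordan decomposition [18],

$$\mathcal P=\bigoplus_{j=0}^{m-1}\mathcal P_j,\qquad\dim\mathcal P_j=2(m-j)-1,$$

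where the $\mathcal P_j$ are irreducible and pairwise nonisomorphic, and $\mathcal P_j$ is generated by $(z-w)^j$. Applying the infinitesimal generator $z^2\partial_z+w^2\partial_w-(m-1)(z+w)$ shows that $(z+w)(z-w)^j\in\mathcal P_j$ for $j\le m-2$.

It follows that $\mathcal L=\bigoplus_{j\in S}\mathcal P_j$ for some set $S$, and

$$\dim\mathcal V=\sum_{j\notin S}\bigl(2(m-j)-1\bigr).\tag{8}$$

Call a sign $\sigma=\pm1$ *rich* if $S\cap[1,m-2]$ contains at least $q$ indices $j$ with $(-1)^j=\sigma$.

*Step 3: The effect of a rich sign.* Since $\mathcal V$ is fixed, the dimension of $T_i(\xi)$ modulo $\mathcal V$ at any one point is a lower bound for $\delta_i$. Choose

$$t_k=-2^k,\qquad c_k=1,\qquad\tilde c_k=k.$$

For $k<l$, the differences $v_{kl}=t_k-t_l$ are positive and distinct, and $P^\sigma_{kl}:=c_k\tilde c_l+\sigma c_l\tilde c_k\ne0$.

Consider a variation $(\dot t,\dot c,\dot{\tilde c})$ whose image lies in $\mathcal V$, and let $\sigma$ be rich. For each of the corresponding indices $j$, testing against $(z-w)^j$ gives

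$$\sum_{k<l}\Bigl[\dot P^\sigma_{kl}\,v_{kl}^j+P^\sigma_{kl}(\dot t_k-\dot t_l)\,j\,v_{kl}^{j-1}\Bigr]=0 .\tag{9}$$

By Descartes' rule of signs, a nonzero real polynomial with at most $i(i-1)$ terms cannot have $i(i-1)/2$ positive double zeros. Since $i(i-1)\le q$, the vectors $(v_{kl}^j)_j$ and $(jv_{kl}^{j-1})_j$ are jointly independent. Hence every $\dot P^\sigma_{kl}$ vanishes, and all $\dot t_k$ equal a common value $s$.

Testing against $(z+w)(z-w)^j$ now gives $2s\sum_{k<l}P^\sigma_{kl}v_{kl}^j=0$ for the same indices. Thus $s=0$.

The equation $\dot P^\sigma_{12}=0$ is one nontrivial condition on the four gain variations of paths 1 and 2. Since $P^-_{12}\neq0$, the equations $\dot P^\sigma_{1k}=\dot P^\sigma_{2k}=0$ then determine those of each path $k\ge3$. Such variations form a space of dimension at most three. Therefore one rich sign implies $n_i-\delta_i\le2$ for all $i$.

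If both signs are rich, then $\dot c_k/c_k+\dot{\tilde c}_l/\tilde c_l=0$ for all $k\ne l$. With at least three paths, this leaves one dimension, so $\delta_i=n_i$ for all $i$.

*Step 4: Counting.* By Step 1, the two signs cannot both be rich.

If neither is rich, then $|S|\le2q$. By (8), $\dim\mathcal V$ is at least the sum of the first $m-2q$ odd numbers, which is $(m-2q)^2$. By (5), $\dim\mathcal V\le p'$. This contradicts (7).

If exactly one is rich, then $n_i-\delta_i\le2\le n_i/4$, so (5) gives $\dim\mathcal V\le p'/4$. The number $h$ of indices of the other sign in $[1,m-2]\setminus S$ is at least $(m-2q-1)/2$. By (8),

$$\dim\mathcal V\ge3+7+\dots+(4h-1)=h(2h+1)\ge\frac{(m-2q-1)(m-2q)}2\ge\frac{(m-2q)^2}4 .$$

This again contradicts (7). ∎

### D. Proof of Proposition 3, Part 2

We keep the complex model of Appendix C.

*Step 1: Three strong paths per emitter.* The hypothesis gives $G<m^2/21$, so $8G+135\le(m-12)^2$ for $m\ge39$. By Part 1, the tangent spaces of $G$ generic three-path emitters span a space $\mathcal B$ of dimension $8G$. Fix such emitters.

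For a univariate polynomial $\phi$, put

$$b_g(\phi)=\sum_{k\le3}c_{gk}\phi(t_{gk}),\qquad\tilde b_g(\phi)=\sum_{k\le3}\tilde c_{gk}\phi(t_{gk}).$$

Let $H=\min(G,m)$. By genericity, $b_1,\dots,b_H$ are independent, and so are $\tilde b_1,\dots,\tilde b_H$. For $\Phi\in\mathcal P$, let $\phi_g$ be the result of applying $\tilde b_g$ in the second variable. Let $\tilde\phi_g$ be the result of applying $b_g$ in the first.

Give each emitter $d-3$ further paths, each with its own location $t$ and gains $(c,\tilde c)=(\epsilon,\epsilon\lambda)$. Divide the derivative with respect to $t$ by $\epsilon$, and let $\epsilon\to0$. The three derivatives belonging to such a path of emitter $g$ converge to the functionals

$$\Phi\mapsto\phi_g(t),\qquad\Phi\mapsto\tilde\phi_g(t),\qquad\Phi\mapsto\phi_g'(t)+\lambda\tilde\phi_g'(t).\tag{10}$$

The derivatives belonging to the strong paths converge to vectors spanning $\mathcal B$.

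Use Appendix B with one type for each $g$, where $T_g(t,\lambda)$ is the span of (10) and $n_g=3$. Write $\mathbf 1=(1,\dots,1)$. By lower semicontinuity of rank, it suffices to prove that

$$r((d-3)\mathbf 1)=8G+3(d-3)G.$$

*Step 2: A stationary list.* Suppose this fails. For generic strong paths, each of the finitely many values $r(\nu)$ used here is the maximum over all strong paths. It is therefore unchanged by permuting the entries of $\nu$. Consequently $\delta(k):=\delta_g(k\mathbf 1)$ does not depend on $g$.

The sequence $\delta(k)$ is nonnegative and nonincreasing, with $\delta(d-3)\le2$. So $\delta(k)=\delta(k+1)=:\delta\le2$ for some $k\le d-1$. By monotonicity, $k\mathbf 1$ is stationary. Lemma 3 gives a space $\mathcal V$ with

$$\dim\mathcal V\le8G+(d-1)(3-\delta)G.\tag{11}$$

Let $\mathcal L\subset\mathcal P$ be its annihilator, and put

$$\mathcal M_g=\{(\phi_g,\tilde\phi_g):\Phi\in\mathcal L\}.$$

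The maximal rank of the three functionals (10) on $\mathcal M_g$ is $\delta$.

*Step 3: The structure of $\mathcal M_g$.* Suppose first that $\mathcal M_g$ contains two pairs that are independent over the field $\mathbb C(t)$. Let them be the columns of a matrix $Y(t)$. Wherever $\det Y(t)\ne0$, the first two functionals in (10) are independent, so $\delta=2$. The third functional then depends on them for every $\lambda$. Thus any pair in $\mathcal M_g$ that vanishes at such a $t$ also has zero derivative there.

For $y\in\mathcal M_g$, apply this to $y-Y(\cdot)Y(t)^{-1}y(t)$. We get $y'=Y'Y^{-1}y$, so $Y^{-1}y$ is constant. Hence $\dim\mathcal M_g=2$.

Otherwise, all pairs are proportional over $\mathbb C(t)$, and one of the two coordinate projections is injective on $\mathcal M_g$. If $\dim\mathcal M_g\ge2$ in this case, then the value and derivative of that coordinate are generically independent, by the Wronskian criterion. For generic $(t,\lambda)$ they span the same space as (10), so $\delta=2$.

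We conclude that:

- If $\delta\le1$, then $\dim\mathcal M_g\le1$.
- If $\delta=2$, then either $\dim\mathcal M_g=2$ or a coordinate projection is injective on $\mathcal M_g$.

*Step 4: Counting.* For $1\le i\le H+1$, let

$$\mathcal L_i=\{\Phi\in\mathcal L:\phi_g=\tilde\phi_g=0\text{ for all }g<i\}.$$

Then $\dim\mathcal L_i\le(m-i+1)^2$. Put $\mu_i=\dim\mathcal L_i-\dim\mathcal L_{i+1}$, which is the dimension of the image of $\mathcal L_i$ in $\mathcal M_i$. With $D=D(m,G)$,

$$\dim\mathcal V=m^2-\dim\mathcal L\ge D-\sum_{i=1}^H\mu_i.\tag{12}$$

If $\delta\le1$, then $\mu_i\le1$. In this case (11) and (12) give $D\le G(3d+6)$.

Suppose that $\delta=2$. For $\Phi\in\mathcal L_i$, the polynomial $\phi_i$ is annihilated by $b_1,\dots,b_{i-1}$, and $\tilde\phi_i$ is annihilated by $\tilde b_1,\dots,\tilde b_{i-1}$. An injective projection therefore gives $\mu_i\le m-i+1$. The same bound holds when $\dim\mathcal M_i=2$: this is clear for $i<m$, and for $i=m$ it follows from $\dim\mathcal L_m\le1$.

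Hence $\sum_i\mu_i\le(D+H)/2$. Now (11) and (12) give $(D-G)/2\le G(d+7)$, that is, $D\le G(2d+15)$.

Since $d\ge3$, both cases give $D\le G(3d+12)$, contrary to the hypothesis. ∎

### E. Proof of Proposition 4

Let $\boldsymbol V$ be the $u^2\times Gq$ matrix with columns $(z_{gk}^\alpha z_{gl}^{-\beta})_{0\le\alpha,\beta<u}$, $k\neq l$. By (3),

$$\boldsymbol H_0=\boldsymbol V\boldsymbol\Delta\boldsymbol V^T,\qquad\boldsymbol H_j=\boldsymbol V\boldsymbol Z_j\boldsymbol\Delta\boldsymbol V^T\quad(j=1,2).$$

Here $\boldsymbol\Delta$ is diagonal and invertible, and $\boldsymbol Z_1,\boldsymbol Z_2$ are diagonal with entries $z_{gk}$ and $z_{gl}^{-1}$. The three steps of the method are therefore exact whenever all frequencies are distinct and $\boldsymbol V$ has full column rank.

After reversing the index $\beta$ and rescaling, the columns of $\boldsymbol V$ are the evaluations at $(z_{gk},z_{gl})$ on $\mathcal P$, with $m=u$. It suffices to prove their independence for generic complex nodes, since tuples on the unit circle are Zariski dense.

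Suppose they are dependent. Use a single type with $n=q$, spanned by the evaluations at $(t_k,t_l)$, $k\ne l$. After adding at most $q-1$ members, we reach a stationary number $G'<G+q$ with $\delta<q$. Lemma 3 gives $\dim\mathcal V\le G'(q-\delta)$. As in Appendix C, $\mathcal V$ is invariant and is described by a set $S\subset\{0,\dots,u-1\}$.

Call a sign $\sigma$ *poor* if $S$ has fewer than $q/2$ indices $j$ with $(-1)^j=\sigma$. Take $t_k=-2^k$, and let a combination of the evaluations with coefficients $s_{kl}$ lie in $\mathcal V$. If $\sigma$ is not poor, testing against $(z-w)^j$ and using Descartes' rule gives $s_{kl}+\sigma s_{lk}=0$ for all $k<l$. Hence, if there are $\ell$ poor signs, then

$$0<q-\delta\le\ell q/2.$$

For each poor sign, $h\ge(u-q+1)/2$ indices of that sign lie outside $S$. They contribute at least $1+5+\dots+(4h-3)=h(2h-1)\ge(u-q)^2/2$ to (8). Therefore

$$\frac{\ell(u-q)^2}{2}\le\dim\mathcal V<\frac{\ell q(G+q)}{2},$$

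contrary to the hypothesis. ∎
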